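# How wrong is the jackknife in high-dimensional robust regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the jackknife estimate of variance in linear regression with a Gaussian design when $p/n\to\kappa\in(0,1)$. For least squares it is known to be too large by the factor $1/(1-\kappa)$. We determine the corresponding factor for convex Lipschitz losses, with no smoothness assumption and allowing the loss to vary with $n$.

For a fixed loss, the factor is bounded if and only if the second derivative is positive on a set of positive measure. Kinks play no role in this criterion. The factor is always $O(n^{1/3})$, and every exponent in $(0,1/3)$ is attained by a continuously differentiable loss. For Huber's loss with threshold $k$, the factor predicted by linearization is correct if and only if $k\gg n^{-1/3}$.

We also show that the jackknife inflates the variance of the vector of scores by the same factor. This gives a single correction that yields valid confidence intervals for all these losses. It has no tuning parameter and uses neither the covariance of the design nor a second derivative of the loss.

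## 1 Introduction

Consider the linear model $y_i=X_i^\top\beta+\epsilon_i$, $1\le i\le n$, with $X_i\in\mathbb R^p$, and the estimator
$$\hat\beta=\operatorname*{argmin}_b\sum_{i=1}^n\rho(y_i-X_i^\top b),\qquad\rho\text{ convex}.$$
Let $\hat\beta_{(i)}$ be the fit without observation $i$, and $\bar\beta$ the average of these $n$ fits. The jackknife estimates the variance of a contrast $v^\top\hat\beta$ by
$$\mathrm{varJACK}=\frac{n-1}n\sum_{i=1}^n\big(v^\top(\hat\beta_{(i)}-\bar\beta)\big)^2 .$$

El Karoui and Purdom [11] proved that for least squares and a Gaussian design this is too large by $1/(1-\kappa)$. For other losses they proposed a heuristic factor $\hat\gamma$, computed from the Hessian of the objective and usable when the predictors have identity covariance. In their simulations it helps for Huber's loss and fails for $L_1$, where the jackknife is up to about 15 times too large. They suggest that smoothness of $\rho'$ makes the difference.

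**The question.** Which property of the loss decides how wrong the jackknife is, and can the error be read off from the leave-one-out fits themselves?

**Measuring the error.** Let $X_i\sim\mathcal N(0,\Sigma)$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. Put
$$r=\|\hat\beta-\beta\|_\Sigma,\qquad\sigma_v^2=\frac{r^2\,v^\top\Sigma^{-1}v}{p},\qquad\Gamma_n=\frac1{r^2}\sum_{i=1}^n\|\hat\beta_{(i)}-\bar\beta\|_\Sigma^2 .$$
Condition on $\epsilon$ and $X\Sigma^{-1}X^\top$. By rotational invariance, $v^\top\hat\beta$ then has mean $v^\top\beta$ and variance $\sigma_v^2$, while varJACK has mean $\frac{n-1}n\Gamma_n\sigma_v^2$. We call $\Gamma_n$ the *inflation factor*.

### 1.1 Organization and main results

Section 2 determines the distance between any two leave-one-out fits, and shows that it is proportional to the distance between their score vectors. Section 3 deduces the value of $\Gamma_n$ and classifies losses by its growth. Section 4 gives the corrected jackknife. All proofs are in the Appendix.

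### 1.2 Background: the jackknife

The failure of the jackknife for the sample median is classical [8]. For least squares, Wu [17] removes its bias by weighting with leverages. For smooth estimating equations, it is consistent when $p^{3/2}/n\to0$ [13]. Clarté et al. [6] compute its behavior for ridge-regularized regression in proportional dimension, as a limit of subsampling.

### 1.3 Background: comparing two high-dimensional fits

The limit of $r$ is characterized in [7, 9, 10, 16]. The leave-one-out expansions of [9, 10] need a smooth loss, and give displacements of order $n^{-1/2}$. For losses with a Lipschitz derivative, $r$ can be estimated from the scores [4].

The closest precedent for our use of scores is Bellec and Koriyama [5]. For subsamples of proportional size, they estimate the inner product of two estimation errors from the inner product of the score vectors. The recent paper [18] on $K$-fold cross-validation finds that $L_1$ regression is a critical case, letting first $n$ and then $K$ grow. An additive $o(1)$ error in results of this kind cannot resolve fits that differ by one observation. We need a vanishing *relative* error, at a scale that is not known in advance.

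Our main tool is a Kac–Rice computation. Such computations have been applied to empirical risks at exponential accuracy [2, 14]. We carry one out for two fits at once, losing only a power of $n$. In statistical physics, a cubic law similar to our $L_1$ case appears in [1], and the nonlinear response of piecewise linear objectives is studied in [12].

### 1.4 Notations and default conventions

We assume the following throughout.

- The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $p/n\to\kappa\in(0,1)$.
- The $\epsilon_i$ are i.i.d. and independent of $X$. Their law is fixed, has a bounded density, and satisfies $\mathbb E|\epsilon|<\infty$.
- The loss $\rho=\rho_n$ is convex and 1-Lipschitz, with $\rho_n(0)=0$ and $\liminf_n\rho_n(x)>0$ for each $x\ne0$.

This covers $L_1$, quantile and Huber losses, and their smoothings with shrinking bandwidths.

The *score vector* $\hat\psi\in[-1,1]^n$ satisfies $\hat\psi_i\in\partial\rho(y_i-X_i^\top\hat\beta)$ and $X^\top\hat\psi=0$. For differentiable $\rho$ it is $\rho'$ applied to the residuals. For $L_1$ it is the dual solution of the linear program. The score vector $\hat\psi_{(i)}\in\mathbb R^n$ of $\hat\beta_{(i)}$ has $i$-th entry 0. If there is a choice, we take the residual and score vectors of smallest norm.

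Let $c=\sqrt p\,r/\|\hat\psi\|$. Let $P$ be the proximal map of $c\rho$, and $Q(z)=z-P(z)$. Both maps are nondecreasing and 1-Lipschitz. With $Z_1,Z_2$ independent standard normals, independent of $\epsilon$, put
$$z=\epsilon+rZ_1,\qquad S=Q(z)/c,$$
and let $f$ be the density of $z$. Expectations involving these variables hold $r$ and $c$ fixed. We show that, with probability tending to one, $r$ and $c$ stay in a compact subset of $(0,\infty)$ and approximately solve the system of [10]:
$$\mathbb E\,Q'(z)=\kappa+o(1),\qquad\mathbb E\,Q(z)^2=\kappa r^2+o(1).\tag{1}$$

## 2 The leave-one-out fits

Define
$$H(z,y)=[P(z+y)-P(z)]\,[Q(z+y)-Q(z)],\qquad\mathcal H(h)=\mathbb E\,H(z,hZ_2).$$
The function $\mathcal H$ increases continuously from 0 to $\infty$. Let $D(x)$ be the solution of
$$n\,\mathcal H(D(x))=c^2x.\tag{2}$$
To include the full fit, write $\hat\beta_{(0)}=\hat\beta$, $\hat\psi_{(0)}=\hat\psi$ and $\hat\psi_0=0$.

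**Theorem 1.** *Uniformly over $0\le i<j\le n$ with $\hat\psi_i^2+\hat\psi_j^2\ge1/\log n$,*
$$\|\hat\beta_{(i)}-\hat\beta_{(j)}\|_\Sigma=(1+o_P(1))\,D(\hat\psi_i^2+\hat\psi_j^2),\tag{3}$$
$$\frac{\|\hat\beta_{(i)}-\hat\beta_{(j)}\|_\Sigma}{\|\hat\beta-\beta\|_\Sigma}=(1+o_P(1))\,\frac{\|\hat\psi_{(i)}-\hat\psi_{(j)}\|}{\|\hat\psi\|}.\tag{4}$$

**Interpretation of Equations (3) and (4).** When the fit moves, each pair (residual, score) slides along the graph of $\partial\rho$. Up to the factor $c$, $H$ is the change in the residual times the change in the score. It vanishes for a pair that stays on a horizontal or a vertical part of the graph. Equation (2) says that the fit moves until these products balance the effect of the deleted observations.

The size of the move therefore depends delicately on $\rho$. Equation (4) holds regardless, and its right side is observable.

## 3 The inflation factor

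**Theorem 2.** *Let $S_1,S_2$ be independent copies of $S$, and let $\bar\psi=\frac1n\sum_{i=1}^n\hat\psi_{(i)}$. Then*
$$\Gamma_n=(1+o_P(1))\,\frac n{2r^2}\,\mathbb E\big[D(S_1^2+S_2^2)^2\big]=(1+o_P(1))\,\frac{\sum_{i=1}^n\|\hat\psi_{(i)}-\bar\psi\|^2}{\|\hat\psi\|^2}.$$

In the next statement, $\asymp$ means equality up to constant factors with probability tending to one.

**Corollary.**

*(a) For every sequence of losses, $\Gamma_n=O_P(n^{1/3})$.*

*(b) Let $\rho$ be fixed, with almost-everywhere second derivative $\rho''$. If $\rho''=0$ almost everywhere, then $\Gamma_n\to\infty$ in probability. Otherwise $\Gamma_n\asymp1$ and*
$$\Gamma_n=(1+o_P(1))\,\gamma_{\rm lin},\qquad\gamma_{\rm lin}=\frac{\kappa}{\mathbb E[P'(z)Q'(z)]}.$$

*(c) Let $\rho'(x)=\max(-1,\min(1,x/k))$ with $k=k_n\ge0$ bounded, where $k=0$ means $L_1$. Then, uniformly for $n^{-1}\le h\le n^{-1/4}$,*
$$\mathcal H(h)=(1+o_P(1))\Big[\frac{\kappa k}{c+k}\,h^2+\frac{2\,(f(c)+f(-c))}{3\sqrt{2\pi}}\,h^3\Big].\tag{5}$$
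*Hence $\Gamma_n\asymp\min(1/k,n^{1/3})$. Moreover, $\Gamma_n/\gamma_{\rm lin}\to1$ in probability if and only if $kn^{1/3}\to\infty$.*

*(d) Let $F_\delta$ be the Cantor function of the symmetric two-piece Cantor set of dimension $\delta\in(0,1)$, and let $\rho'(x)=\operatorname{sign}(x)F_\delta(\min(|x|,1))$. Then $\Gamma_n\asymp n^{(1-\delta)/(3-\delta)}$.*

**Implications for the heuristic correction.** The number $\gamma_{\rm lin}$ is the value that the random matrix formulas of [11] assign to $\hat\gamma$ when the Hessian weights are treated as independent of the design. Part (b) proves that this value is correct, even in the presence of kinks. For a fixed Huber loss it is asymptotic to $1/(1-\kappa/\pi_q)$, where $\pi_q=\Pr(|z|<c+k)$ is the proportion of residuals in the quadratic zone. Part (c) locates where the prediction stops being valid.

**Smoothness is not the criterion.** An average of the $L_1$ and Huber losses has a kink and a bounded inflation factor. The losses in (d) are continuously differentiable, and their factors diverge polynomially.

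**Comparison with the simulations of [11].** At the endpoint $k=0$, Theorem 2 and (5) give
$$\Gamma_n=(1+o_P(1))\,n^{1/3}\,\frac\kappa2\left(\frac{3\sqrt{\pi/2}}{c\,(f(c)+f(-c))}\right)^{2/3}\frac{\mathbb E\big[(S_1^2+S_2^2)^{2/3}\big]}{\mathbb E S^2}.$$
For Gaussian errors the constant depends only on $\kappa$. Evaluating it numerically at $n=500$ gives the following.

| $p/n$ | 0.1 | 0.3 | 0.5 |
|---|---|---|---|
| Formula | 7.2 | 11.2 | 15.0 |
| Simulated median in [11] | 5.4 | 10.9 | 14.0 |

## 4 A corrected jackknife

Theorem 2 suggests dividing varJACK by the observable inflation of the scores. That fixes the conditional mean. To obtain a consistent estimate for a single contrast we need one more step, because the displacements $\hat\beta_{(i)}-\hat\beta$ need not be nearly orthogonal. For $L_1$, Equation (3) shows that two points with nonzero residuals give displacements whose cosine tends to $1-2^{-1/3}$. We remove such common components by differencing.

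Relabel the observations so that $|\hat\psi_1|\le\dots\le|\hat\psi_n|$, breaking ties by index, and define
$$\hat\sigma_v^2=\|\hat\psi\|^2\;\frac{\sum_{l\le n/2}\big(v^\top(\hat\beta_{(2l)}-\hat\beta_{(2l-1)})\big)^2}{\sum_{l\le n/2}\|\hat\psi_{(2l)}-\hat\psi_{(2l-1)}\|^2}.$$

**Theorem 3.** *For every deterministic sequence of nonzero contrasts $v$, we have $\hat\sigma_v^2/\sigma_v^2\to1$ in probability, and*
$$\frac{v^\top(\hat\beta-\beta)}{\hat\sigma_v}\Rightarrow\mathcal N(0,1).$$

The estimator uses the same $n$ refits as the ordinary jackknife. The user does not need to know which case of the Corollary applies.

## 5 Conclusion

The error of the jackknife is governed by the behavior of $\mathcal H$ near zero. It ranges from a constant factor to a factor of order $n^{1/3}$, and in every case the scores reveal it. Our proofs use the Gaussian design in an essential way. We make no claim for the elliptical designs also considered in [11].

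---

# APPENDIX

**Notations.** By equivariance we take $\beta=0$ and $\Sigma=\mathrm{Id}_p$. The constant $C$ may change from line to line, and $\ell$ denotes any quantity that is $O(n^{-1/2}\log^Cn)$. We write $\varphi$ for the standard normal density in any dimension. We fix $c_0>0$ with $\rho(\pm1)\ge c_0$ for large $n$.

A *fit* is one of the $n+1$ triples $(b,e,\psi)$ of coefficients, residuals and scores. The vector $e=\epsilon-Xb$ includes the deleted row. In Sections S3 and S4, $r=\|b\|$, $c=\sqrt p\,r/\|\psi\|$ and $P,Q,f,H$ refer to the fit $(b,e,\psi)$, and $\xi=Xb/r$.

## S1 Preliminaries

Let $\Omega$ be the event on which:

- **(G1)** $\|\epsilon\|_1\le Cn$, and the singular values of $X$ lie in $[\sqrt n/C,C\sqrt n]$;
- **(G2)** $\|u\|_1\ge\sqrt n\|u\|/C$ for all $u\in\operatorname{col}X\cup\ker X^\top$;
- **(G3)** for every $b$, at least $n/C$ entries of $\epsilon-Xb$ exceed $1/C$ in absolute value.

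Then $\Pr(\Omega)\to1$. Property (G1) is standard. Property (G2) is Kashin's theorem [15]: the inequality holds, with probability tending to one, on a uniformly distributed subspace whose dimension is at most a fixed fraction, less than one, of $n$.

For (G3), suppose that $(n+p)/2$ of the constraints $|\epsilon_m-X_m^\top b|\le\eta$ can hold together. They then hold at a vertex, which is determined by $p$ rows and $p$ signs. A union bound gives probability at most $8^n(C\eta)^{(n-p)/2}$, which tends to zero for small $\eta$.

On $\Omega$, every fit has $\|b\|\le C$. This follows from $\rho(x)\ge|x|/C-C$, a comparison with $b=0$, and (G1)–(G2). Every fit has $\|\psi\|\asymp\sqrt n$ by (G3). By (G2), removing two coordinates from a vector in $\operatorname{col}X\cup\ker X^\top$ changes its norm by at most a constant factor.

A statement holds *with overwhelming probability* (w.o.p.) if it holds on $\Omega$ outside an event whose probability is smaller than every power of $1/n$.

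**Lemma 1.** *Let $r,c\in[1/C,C]$.*

*(a) For $h>0$, $\int_{-c-1}^{c+1}H(z,h)\,dz\ge\min(h,1)^3/C$. Consequently $h^3/C\le\mathcal H(h)\le h^2$ for $h\le1$.*

*(b) Uniformly for $n^{-1}\le h\le n^{-1/4}$,*
$$\mathcal H(h)=(1+o(1))\iint f(z_1)\,\mathbb E\big(h|Z_2|-|z_1-z_2|\big)_+\,dP(z_1)\,dQ(z_2).\tag{6}$$
*Consequently $\mathcal H(h_2)/h_2\ge(1-o(1))\,\mathcal H(h_1)/h_1$ for $h_1\le h_2$ in this range.*

*Proof.* (a) Since $H(z,h)$ increases with $h$, we may take $h$ small. On $[-c-1,c+1]$, $P$ increases by at least 2 and $Q$ by at least $2cc_0$. So $\vartheta(z)=(Q(z+h)-Q(z))/h$ has an average over this interval that is bounded away from 0 and 1. As $\vartheta$ is $1/h$-Lipschitz, it stays away from 0 and 1 on a subinterval of length $h/C$. Finally, $H=h^2\vartheta(1-\vartheta)$.

(b) Write $H(z,hZ_2)$ as the integral of $dP(z_1)\,dQ(z_2)$ over $z_1,z_2$ between $z$ and $z+hZ_2$. Condition on $\epsilon$. When $|z-\epsilon|$ and $|Z_2|$ are at most $\log n$, the conditional density of $z$ changes by a factor $1+o(1)$ between $z$ and $z_1$. The complementary region contributes $O(n^{-10})$ with either density, which is negligible by (a). So we may replace $f(z)$ by $f(z_1)$ and integrate out $z$. This gives (6). The integral in (6), divided by $h$, is nondecreasing in $h$. ∎

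## S2 A Gaussian comparison for one or two fits

Until Section S5 we assume that the loss is *regular*: it is $C^3$ and, for some fixed $K$,
$$\rho''\le n^K,\qquad|\rho'''|\le n^K,\qquad\rho''\ge n^{-K}\text{ on }[-n^2,n^2].$$

Take $q\in\{1,2\}$ fits. Collect their coefficients in $\mathbf b\in\mathbb R^{p\times q}$ and their scores in $\Psi\in\mathbb R^{n\times q}$. Write the Gram–Schmidt decompositions $\mathbf b=\Theta R$ and $\Psi=OT$, with $R,T$ upper triangular with positive diagonals. Define
$$\hat Z=\sqrt p\,O-X\Theta\in\mathbb R^{n\times q}.$$
Let $\mathcal R$ be the event that $\Omega$ holds and $\|R^{-1}\|,\|T^{-1}\|\le n^{K_1}$. Let $Z$ be an independent $n\times q$ standard Gaussian matrix.

**Lemma 2.** *For all $K_1,K_2>0$ there is $C$ such that, for every Borel set $\mathcal A$, possibly depending on $\epsilon$,*
$$\Pr(\mathcal R,\ \hat Z\in\mathcal A\mid\epsilon)\le n^C\Pr\big(\operatorname{dist}(Z,\mathcal A)\le n^{-K_2}\mid\epsilon\big).$$

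*Proof.* **An integral bound.** Fix $\epsilon$. Let $\theta=(\mathbf b,E)$ be an arbitrary pair of coefficient and residual matrices. Let $\Psi$ and $\Lambda$ have entries $\rho'(E_{ml})$ and $\rho''(E_{ml})$, set to zero if fit $l$ deletes row $m$. Define $\Theta,R,O,T$ as above, and put
$$W=\epsilon\mathbf 1^\top-E,\qquad Z_\theta=\sqrt p\,\Psi T^{-1}-WR^{-1},\qquad F(\theta)=(X\mathbf b-W,\ X^\top\Psi).$$
The Jacobian of $F$ is $\mathcal J=\prod_l\det(X^\top\Lambda_lX)$, where $\Lambda_l$ is the diagonal matrix formed from column $l$ of $\Lambda$. At the true fits, $F=0$, $Z_\theta=\hat Z$ and $O^\top W=0$.

Let $\mathcal O$ be the set of $\theta$ for which:

- $R^{\pm1}$, $T^{\pm1}$ and $WR^{-1}$ have norm at most $n^{K_1+1}$;
- $\sqrt p\,|\operatorname{tr}(O^\top WR^{-1})|\le1$;
- $\operatorname{dist}(Z_\theta,\mathcal A)\le n^{-K_2}/2$.

This set does not depend on $X$. On the event in the lemma, it contains a ball of radius $n^{-C}$ around the true fits. On that ball, regularity bounds the inverse of the derivative of $F$, and the Lipschitz constant of the derivative, by $n^C$. By the inverse function theorem, $F(\mathcal O)$ contains the ball of radius $n\delta$ around 0, where $\delta$ is a sufficiently small fixed power of $n$.

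Let $u_\delta$ be the uniform density on the ball of radius $\delta$, and $\varphi_\delta$ the $\mathcal N(0,\delta^2\mathrm{Id})$ density. By the area formula, on our event,
$$\frac12\le\int_{\mathcal O}\mathcal J\;u_\delta(X\mathbf b-W)\,\varphi_\delta(X^\top\Psi)\,d\theta.\tag{7}$$
It suffices to bound the expectation of this integral over $X$.

**The expected integrand.** Fix $\theta\in\mathcal O$. The matrices $\Xi=X\Theta$ and $Y=X\Theta_\perp$ are independent and standard Gaussian. We have $\varphi_\delta(X^\top\Psi)\le\delta^{-q^2}\varphi_\delta(Y^\top\Psi)$, and
$$\mathbb E\,u_\delta(\Xi R-W)\le\frac{2\varphi(WR^{-1})}{(\det R)^{n}},\qquad\mathbb E\,\varphi_\delta(Y^\top\Psi)\le\big((2\pi)^{q/2}\det T\big)^{-(p-q)}.$$

Reweight the law of $Y$ by $\varphi_\delta(Y^\top\Psi)$. Its columns remain i.i.d. centered Gaussian, with covariance at most $\mathrm{Id}$. Fix $\Xi$ with $u_\delta(\Xi R-W)>0$, so that $\|\Xi\|\le n^C$. For a set $B$ of $p$ rows,
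$$|\det X_B|\le\|\Xi\|^q\,|\det(N^\top Y_B)|,$$
where $N$ has $p-q$ orthonormal columns orthogonal to those of $\Xi_B$. A standard Gaussian $j\times j$ determinant has fourth moment $j!(j+2)!/2$. So $(\det X_B)^2$ has $L^2$ norm at most $n^Cp!$ under the reweighted law. The Cauchy–Binet formula and Minkowski's inequality give, for any $c_l>0$,
$$\|\det(X^\top\Lambda_lX)\|_{L^2}\le n^Cp!\sum_{|B|=p}\prod_{m\in B}\Lambda_{ml}\le n^Cp!\,c_l^{-p}\prod_{m=1}^n(1+c_l\Lambda_{ml}).$$
For $q=2$ we combine the two determinants by Cauchy–Schwarz.

On $\mathcal O$ we have $\|Z_\theta\|_F^2=qp+\|WR^{-1}\|_F^2+O(1)$. Hence $\varphi(WR^{-1})\le Ce^{qp/2}\varphi(Z_\theta)$.

**Integration.** Integrating out $\Theta$ replaces $d\mathbf b$ by
$$\prod_l|\mathbb S^{p-l}|\,R_{ll}^{p-l}\,dR\le n^C\prod_l(2\pi e/p)^{p/2}R_{ll}^p\,dR.$$
Cut the range of $(R,T)$ into polynomially many small cells. In each cell, freeze $(R,T)$ at one value. If the cells are small enough, this changes our bounds by a constant factor and moves $Z_\theta$ by at most $n^{-K_2}/2$.

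Choose $c_l=\sqrt p\,R_{ll}/T_{ll}$. For each $l$, the exponential factors cancel:
$$(2\pi e/p)^{p/2}R_{ll}^p\cdot(2\pi)^{-p/2}T_{ll}^{-p}\cdot p!\,c_l^{-p}\cdot e^{p/2}=p!\,(e/p)^p=O(\sqrt p).$$
The contribution of the cell is therefore at most
$$n^C\int\mathbf 1\{\operatorname{dist}(Z_\theta,\mathcal A)\le n^{-K_2}\}\;\varphi(Z_\theta)\prod_{m,l}\frac{1+c_l\Lambda_{ml}}{R_{ll}}\,dE.$$
Column $l$ of $Z_\theta$ is $(E_l+c_l\Psi_l)/R_{ll}$ plus a function of $\epsilon$ and the earlier columns. So $E\mapsto Z_\theta$ is injective, and the product is its Jacobian. The integral is at most the Gaussian probability in the lemma. ∎

**Consequence.** Let $g_\zeta(\epsilon,w)$, $w\in\mathbb R^q$, be functions indexed by a fixed number of parameters $\zeta$, each of size at most $n^C$. Suppose that $|g_\zeta|\le C(1+\|w\|^2)$, and that $g_\zeta$ is $n^C$-Lipschitz in $(w,\zeta)$ for $\|w\|\le n$. Then w.o.p. on $\mathcal R$,
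$$\max_{m,l}|\hat Z_{ml}|\le\log n,\qquad\sup_\zeta\Big|\frac1n\sum_mg_\zeta(\epsilon_m,\hat Z_m)-\mathbb E\,g_\zeta\Big|=\ell,\tag{8}$$
where the expectation takes $w$ standard normal and independent of $\epsilon$.

Indeed, for $Z$ in place of $\hat Z$, truncation, Hoeffding's inequality and a net give failure probability $n^Ce^{-\log^2n/C}$. Lemma 2 with $K_2$ large transfers this to $\hat Z$. Because (8) is uniform in $\zeta$, we may use it with data-dependent parameters.

## S3 One fit

Let $\phi_m=\operatorname{sign}(\epsilon_m-\mathrm{med})$, where med is a median of the error law.

**Lemma 3.** *W.o.p., every fit has the following properties.*

*(a) $r\asymp c\asymp1$, $\|\xi\|_\infty\le C\log n$, and $\mathbb E\,Q'(z)=p/n+\ell$. The empirical law of the scores is at Lévy distance $o(1)$ from that of $S$, and (1) holds.*

*(b) For $u\in\operatorname{col}X\cup\ker X^\top$, both $\sum_m|u_m\psi_m|$ and $\sum_m|u_m\xi_m|$ are at least $\sqrt n\|u\|/C$.*

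*(c) $\phi^\top\psi\ge n/C$.*

*Proof.* Given $\epsilon$, the gradient of the objective at 0 is Gaussian. By (G3), its norm exceeds 1 w.o.p. Regularity then gives $r\ge n^{-C}$, so (8) applies with $q=1$. The definition of $\hat Z$ reads
$$z_m:=\epsilon_m+r\hat Z_m=e_m+c\psi_m,\qquad\xi_m=(c/r)\psi_m-\hat Z_m .$$
On the retained rows, $e_m=P(z_m)$ and $\psi_m=Q(z_m)/c$. Also $r/c=\|\psi\|/\sqrt p\asymp1$.

(a) We have $\hat Z^\top\psi=pr/c$. By (8) and Stein's identity, $\mathbb E\,Q'(z)=p/n+\ell$. Since $f$ is bounded and $|Q|\le c$, the left side is at most $Cc$. Hence $c\ge1/C$. The other claims follow from (8) and $c^2\|\psi\|^2=pr^2$.

(b) If $|S|$ is small, then so is $|P(z)|$, by the assumption on $\rho$, and hence so is $|z|$. Also, $(\epsilon,z)$ is tight and has a bounded joint density. So both $\Pr(|S|<\eta)$ and $\Pr(|\epsilon-P(z)|<\eta)$ are small when $\eta$ is small and $n$ is large. By (8), the rows with $\min(|\psi_m|,|\xi_m|)<\eta$ form an arbitrarily small fraction of all rows. By Cauchy–Schwarz and (G2), they carry at most half of $\|u\|_1$.

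(c) The function $Q$ increases by at least $2cc_0$ on $[-c-1,c+1]$. So $\mathbb E[S\mid\epsilon]$ is increasing in $\epsilon$, with derivative bounded below on compact sets. This gives $\mathbb E[\phi S]\ge1/C$, and (8) concludes. ∎

## S4 Two fits (Proof of Theorem 1 for regular losses)

Consider distinct fits $(b,e,\psi)$ and $(\tilde b,\tilde e,\tilde\psi)$. Let $J$ be the set of the one or two deleted rows. Put $\Delta=\tilde b-b$ and $\nu=\tilde\psi-\psi$.

**Proposition 4.** *W.o.p., the following hold.*

*(a) $\|\Delta\|+\|\nu\|/\sqrt n\le Cn^{-1/3}$, and $\max_{m\notin J}|\nu_m|\le Cn^{-1/3}\log n$.*

*(b) If $\|\nu_J\|^2\ge1/(2\log n)$, then, with $\mathcal H$ computed from the full fit,*
$$\|\Delta\|=(1+o(1))\,\frac{r\|\nu\|}{\|\psi\|},\qquad n\,\mathcal H(\|\Delta\|)=(1+o(1))\,c^2\|\nu_J\|^2 .$$

*Proof.* If $\|\nu\|\le n^{-K-1}$, then regularity gives (a), and (b) is vacuous. Otherwise regularity and (G2) give $\|\Delta\|\ge n^{-C}$, which we now assume.

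**Step 1: radial components.** Decompose orthogonally
$$\Delta=\alpha_0\,b/r+\Delta_\perp,\qquad\nu=\lambda_0\psi+\nu_\perp,$$
and put
$$h=\|\Delta_\perp\|,\qquad s=\|\nu_\perp\|/\sqrt p,\qquad\bar h=\max(h,cs).$$
Let $u=\tilde e-e=-\alpha_0\xi-X\Delta_\perp$. For $m\notin J$, convexity gives $u_m\nu_m\ge0$, so $(\lambda_0u_m\psi_m)_-\le|u_m\nu_{\perp,m}|$. Since $u^\top\psi=0$,
$$|\lambda_0|\sum_m|u_m\psi_m|=2\sum_m(\lambda_0u_m\psi_m)_-\le2\|u\|\|\nu_\perp\|+4|\lambda_0|\|u\|.$$
Lemma 3(b) gives $|\lambda_0|\le Cs$. The same argument with $\nu^\top\xi=0$ gives $|\alpha_0|\le Ch$.

Thus $h\asymp\|\Delta\|$ and $s\asymp\|\nu\|/\sqrt n$, and both lie in $[n^{-C},C]$. In particular, (8) applies to the two fits taken in either order.

**Step 2: the two angles agree.** Let $\theta_b$ be the angle between $b$ and $\tilde b$, and $\theta_\psi$ the angle between $\psi$ and $\tilde\psi$. Reversing the order of the fits replaces $\Theta$ by $\Theta M(\theta_b)$ and $O$ by $OM(\theta_\psi)$, where
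$$M(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
By (8), $\phi^\top\hat Z/n=\ell$ in both orders. Eliminating $\phi^\top X\Theta$ gives
$$n^{-1}\sqrt p\,\phi^\top O\,\big(M(\theta_\psi)-M(\theta_b)\big)=\ell.$$
The matrix difference is $|e^{i\theta_\psi}-e^{i\theta_b}|$ times an orthogonal matrix. By Lemma 3(c), $\sin\theta_b=\sin\theta_\psi+\ell$. Equivalently, with $\tilde c$ the value of $c$ for the second fit,
$$h=\tilde c\,s+\ell.\tag{9}$$

**Step 3: a scalar model.** Put $U=u/h$, $V=\nu/s$, $\lambda=\lambda_0/s$ and $\alpha=\alpha_0/h$. By Step 1, $\lambda,\alpha=O(1)$ and $\|U\|\asymp\|V\|\asymp\sqrt n$. The second column $\hat Z^{(2)}$ of $\hat Z$ satisfies
$$t:=U+V=\hat Z^{(2)}+a,\qquad a=\lambda\psi-\alpha\xi .$$

Parametrize the graph of $\rho'$ by $\tau=x/h+\rho'(x)/s$, and set $A(\tau)=\rho'(x)/s$ and $B(\tau)=x/h$. Then $A',B'\ge0$ and $A'+B'=1$. With $z=x+c\rho'(x)$, we have $dz=(hB'+csA')\,d\tau$. For $m\notin J$, with $\tau_m$ the parameter of $e_m$,
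$$V_m=A(\tau_m+t_m)-A(\tau_m),\qquad U_m=B(\tau_m+t_m)-B(\tau_m).$$
So all these coordinates are functions of $(\epsilon_m,\hat Z_m)$ and of the parameters $(r,c,h,s,\lambda,\alpha)$, of the kind allowed in (8). Inside expectations, the same letters denote these functions of $(\epsilon,Z_1,Z_2)$. We write $\mathbb E_0$ when $a$ is replaced by 0.

We have the exact identities
$$\psi^\top V=\lambda\|\psi\|^2,\qquad\xi^\top V=0,\qquad V^\top\hat Z^{(2)}=p,\qquad U^\top V=0.$$
The rows in $J$ contribute $O(\sqrt n\log n)$ to each of the first three. They contribute $-\|V_J\|^2+O(\sqrt n\log n)$ to the last, since $U_J=t_J-V_J$. Therefore (8) gives
$$\mathbb E[\psi V]=\lambda\mathbb E\psi^2+\ell,\qquad\mathbb E[\xi V]=\ell,\tag{10}$$
$$\mathbb E[Z_2V]=\frac pn+\ell,\qquad\mathbb E[UV]=\frac{\|\nu_J\|^2}{ns^2}+\ell.\tag{11}$$
In the same way, Lemma 3(b) gives
$$\mathbb E|U\psi|\ge1/C,\qquad\mathbb E|V\xi|\ge1/C.\tag{12}$$

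**Step 4: proof of (a).** Suppose $\bar h\ge n^{-0.45}$. Then $h\asymp s$ by (9). On the event $t\ge1$,
$$chs\,UV=H(z,hU+csV)\ge H(z,\min(h,cs)).$$
When $\epsilon$ and $z$ are bounded, so is $a$, and $t\ge1$ has conditional probability at least $1/C$. Lemma 1(a) gives $\mathbb E[UV]\ge s/C$. Since $\|\nu_J\|^2\le2$, Equation (11) forces $s\le Cn^{-1/3}$.

Hence $\bar h\le Cn^{-1/3}$ in all cases. Together with $|\nu_m|\le s|t_m|$ for $m\notin J$, this proves (a). It also shows that the values of $r$ and $c$ for all fits agree up to $O(n^{-1/3})$.

**Step 5: $\lambda$ and $\alpha$ are small.** Let $G$ be a function of $z$ with $\|G'\|_{L^1}\le C$, and write $G_\tau=G(z(\tau))$. Since $z(\cdot)$ is $\bar h$-Lipschitz,
$$\int\sup_{|y'|\le y}|G_{\tau+y'}-G_\tau|\,dz\le C\bar hy.\tag{13}$$

Let $\chi(y)=\operatorname{sign}(y)\Pr(Z_2>|y|)$. This function is odd, and
$$\mathbb E_0[V\mid\epsilon,Z_1]=\int\chi(y)A'(\tau+y)\,dy=-\int\chi(y)B'(\tau+y)\,dy.$$
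So $\mathbb E_0[\psi V]$ and $\mathbb E_0[\xi V]$ both have the form
$$\iint G_\tau\,\chi(\tilde\tau-\tau)\,\big[csA'(\tau)A'(\tilde\tau)-hB'(\tau)B'(\tilde\tau)\big]\,d\tau\,d\tilde\tau,$$
with $G=fQ/c$ and $G=fQ/r+rf'$ respectively. The bracket is symmetric, so we may replace $G_\tau$ by $(G_\tau-G_{\tilde\tau})/2$. The bracket is at most $dz/d\tau$ in absolute value. By (13), both expectations are $O(\bar h)$.

Next, $\mathbb E[V\mid\epsilon,Z_1]=\mathbb E_0[V\mid\epsilon,Z_1]+\omega a$, where
$$\omega=\int_0^1\mathbb E[A'(\tau+Z_2+ya)\mid\epsilon,Z_1]\,dy\in[0,1].$$
Thus (10) becomes
$$\lambda\,\mathbb E[(1-\omega)\psi^2]+\alpha\,\mathbb E[\omega\psi\xi]=O(\bar h)+\ell,\qquad\alpha\,\mathbb E[\omega\xi^2]-\lambda\,\mathbb E[\omega\psi\xi]=O(\bar h)+\ell.$$

When $|Z_1|,|Z_2|\le L$, we have $|V|\le C_L\,\omega$ and $|U|\le C_L(1-\omega)$. Taking $L$ large in (12) and using Cauchy–Schwarz, we find that $\mathbb E[\omega\xi^2]$ and $\mathbb E[(1-\omega)\psi^2]$ are at least $1/C$. Multiply the two equations by $\lambda$ and $\alpha$, and add. The cross terms cancel, and
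$$|\lambda|+|\alpha|=O(\bar h)+\ell.\tag{14}$$

**Step 6: $h/(cs)=1+O(n^{-0.04})$.** Assume from now on the hypothesis of (b). If $\bar h\ge n^{-0.45}$, the claim follows from (9) and Step 4.

Let $\bar h<n^{-0.45}$. By (14), both equations in (11) hold for $\mathbb E_0$, with error $O(n^{-0.45})$. Define
$$I=\iint f_\tau\,B'(\tau)A'(\tilde\tau)\,\varphi(\tilde\tau-\tau)\,d\tau\,d\tilde\tau,$$
and let $\tilde I$ be the same integral with $f_{\tilde\tau}$ in place of $f_\tau$. By Stein's identity and $A'+B'=1$,
$$\mathbb E_0[Z_2V]=\iint f_\tau\,(hB'+csA')(\tau)\,\varphi(\tilde\tau-\tau)\,A'(\tilde\tau)\,d\tau\,d\tilde\tau,$$
$$\mathbb E\,Q'(z)=\iint f_\tau\,csA'(\tau)\,\varphi(\tilde\tau-\tau)\,(A'+B')(\tilde\tau)\,d\tau\,d\tilde\tau.$$
Both equal $p/n+O(n^{-0.45})$. Subtracting gives $hI-cs\tilde I=O(n^{-0.45})$.

Each of $hB'\,d\tau$ and $csA'\,d\tau$ is at most $dz$. So (13) gives $\bar h|I-\tilde I|\le C\bar h$, and
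$$|h-cs|\,I=O(n^{-0.45}).$$

To bound $I$ from below, write $UV$ under $\mathbb E_0$ as the integral of $B'(\tau_1)A'(\tau_2)$ over $\tau_1,\tau_2$ between $\tau$ and $\tau+Z_2$. By (13), replacing $f_\tau$ by $f_{\tau_1}$ costs $O(\bar h)$. Then use $dz\le\bar h\,d\tau$, integrate out $\tau$, and apply $\mathbb E(|Z_2|-y)_+\le2\varphi(y)$ for $y\ge0$. This gives
$$\mathbb E_0[UV]\le2\bar hI+C\bar h.$$
By (11), the left side is at least $n^{-0.1}/(C\log n)$. Hence $|h-cs|/\bar h=O(n^{-0.35}\log n)$, which proves the claim.

By (14), $\|\Delta\|/h$ and $\|\nu\|/(\sqrt p\,s)$ are $1+O(n^{-1/3})$. This proves the first assertion of (b).

**Step 7: the equation for $\|\Delta\|$.** In the scalar model, given $\epsilon$, the two residuals $(x,\tilde x)$ have density
$$\varphi(Z_1)\,\varphi(Z_2)\,\frac{1+c\rho''(x)}r\Big(\frac1h+\frac{\rho''(\tilde x)}s\Big),$$
where
$$Z_1=\frac{x+c\rho'(x)-\epsilon}r,\qquad Z_2=\frac{\tilde x-x}h+\frac{\rho'(\tilde x)-\rho'(x)}s-a.$$
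The two fractions in $Z_2$ have the same sign.

Replace $(r,c)$ by their values for the full fit, $(h,s)$ by $(\|\Delta\|,\|\Delta\|/c)$, and $a$ by 0. By Steps 4–6, the density changes by a factor $1+o(1)$ where $|Z_1|,|Z_2|\le\log n$. The remaining region contributes $O(n^{-10})$ to the following expectation, under either density. Therefore
$$chs\,\mathbb E[UV]=c\,\mathbb E\big[(\tilde x-x)(\rho'(\tilde x)-\rho'(x))\big]=(1+o(1))\,\mathcal H(\|\Delta\|)+O(n^{-10}).$$
By Step 4, the main term for $\mathbb E[UV]$ in (11) is at least $n^{-1/3}/(C\log n)$, which dominates $\ell$. So the left side is $(1+o(1))\,c^2\|\nu_J\|^2/n$. This proves (b). ∎

Proposition 4 holds for all pairs at once, by a union bound. Applying (a) to the pairs that contain the full fit shows that, for the pair $(i),(j)$,
$$\|\nu_J\|^2=\hat\psi_i^2+\hat\psi_j^2+O(n^{-1/3}\log n).$$
Part (b) then gives (4) and
$$n\,\mathcal H\big(\|\hat\beta_{(i)}-\hat\beta_{(j)}\|\big)=(1+o(1))\,c^2(\hat\psi_i^2+\hat\psi_j^2).\tag{15}$$
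By Lemma 1(a), this distance and $D(\hat\psi_i^2+\hat\psi_j^2)$ both lie in $[n^{-1},n^{-1/4}]$. Lemma 1(b) now turns (15) into (3).

## S5 Removing regularity (Proof of Theorem 1)

We use a continuous form of the isolation argument of combinatorial optimization; see [3].

**Lemma 5.** *Let $G$ be lower semicontinuous, and not identically infinite, on a compact subset of $[-n,n]^N$, where $N\le n$. Let $\gamma\in\mathbb R^N$ have independent coordinates with densities at most $C$. Then the set of $\delta$-minimizers of $G(w)-\gamma^\top w$ has expected diameter at most $Cn^2\sqrt\delta$.*

*Proof.* Let $w^\pm$ be minimizers after $\gamma_j$ is changed by $\pm\sqrt\delta$. Adding the optimality inequalities shows that every $\delta$-minimizer satisfies $w_j^--\sqrt\delta\le w_j\le w_j^++\sqrt\delta$. The $j$-th coordinate of a minimizer is nondecreasing in $\gamma_j$ and lies in $[-n,n]$. So $\mathbb E(w_j^+-w_j^-)\le Cn\sqrt\delta$. Sum over $j$. ∎

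Now let $\rho$ be general, and put $\mu=n^{-40}$. Let $k_\mu$ be a fixed smooth probability kernel rescaled to $[-\mu,\mu]$. Define $\rho_\mu$ by $\rho_\mu(0)=0$ and
$$\rho_\mu'(x)=(1-\mu)\,(\rho'*k_\mu)(x)+\mu c_0\,x/\sqrt{1+x^2}.$$
This loss is regular and satisfies our assumptions. Denote its fits by $(b^\mu,e^\mu,\psi^\mu)$. We claim that, with probability tending to one, all $n+1$ fits satisfy
$$\|b^\mu-b\|\le n^{-3},\qquad\|\psi^\mu-\psi\|\le n^{-3}.\tag{16}$$

**Near-optimality.** Let $\rho^*$ be the convex conjugate of $\rho$. The gap $\mathcal G(x,y)=\rho(x)+\rho^*(y)-xy$ is nonnegative and convex in $y$. It is at most $2\mu$ if $y$ is a subgradient at a point within $\mu$ of $x$. It is at most $2+2|x|$ if $|y|\le c_0$. Hence $\mathcal G(x,\rho_\mu'(x))\le4\mu(1+|x|)$.

Sum this over the retained rows. On $\Omega$, the pair $(b^\mu,\psi^\mu)$ has duality gap at most $\delta=Cn\mu$ in the problem with loss $\rho$.

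**Scores.** The dual problem minimizes $\sum_m\rho^*(w_m)-\epsilon^\top w$ over vectors indexed by the retained rows, subject to $X^\top w=0$ and $\|w\|_\infty\le1$. Apply Lemma 5 with $\gamma=\epsilon$, given $X$. The second bound in (16) fails on $\Omega$ with probability at most $Cn^5\sqrt\delta$.

**Coefficients.** Suppose the second bound in (16) holds but $\|b^\mu-b\|>n^{-3}$. By Lemma 3(b) for the regular fit, some retained row $m$ has $|\psi_m|\ge1/C$ and $|e_m^\mu-e_m|\ge3n^{-4}$. The middle third of the interval between these two residuals contains a point $x\in\epsilon_m+n^{-4}\mathbb Z$, and $|x-\epsilon_m|\le n$. Let $y$ be the right derivative of $\rho$ at $x$.

The sum of $\mathcal G(e_j^\mu,\psi_j)$ over the retained rows is the excess loss of $b^\mu$, so it is at most $\delta$. Its $m$-th term is at least $n^{-4}|y-\psi_m|$. Hence $|y-\psi_m|\le n^4\delta$, and $|y|\ge1/C$.

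Let $L_m$ be the objective with row $m$ also removed. The function $L_m(w)-\psi_mX_m^\top w$ is minimized at $b$, and $b^\mu$ is a $\delta$-minimizer of it. So both are $n^6\delta$-minimizers of $L_m(w)-yX_m^\top w$ on the ball $\|w\|\le C$.

Given $\epsilon$, there are $O(n^6)$ possible pairs $(m,x)$. For each pair with $|y|\ge1/C$, apply Lemma 5 with $\gamma=yX_m$. The total probability is at most $Cn^{14}\sqrt\delta=o(1/n)$. This proves (16).

Finally, each point of the graph of $\rho_\mu'$ is within $O(\mu)$ of the graph of $\partial\rho$. So the two proximal maps differ uniformly by $O(\mu)$. They are also 1-Lipschitz in $c$. With (16), this transfers (4), (15), (1), the bounds on $r,c$, and the approximation of the empirical law of the scores from $\rho_\mu$ to $\rho$. Lemma 1 did not use regularity, so (3) follows as before. ∎

## S6 The jackknife (Proofs of Theorem 2, the Corollary and Theorem 3)

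Put $D_*=D(2)$. By Lemma 1(b), for $1/\log n\le x_1\le x_2\le2$,
$$(1-o(1))\,\frac{x_1}{x_2}\,D(x_2)\le D(x_1)\le D(x_2).\tag{17}$$
So on each interval $[\eta,2]$, the function $D/D_*$ is bounded below and asymptotically equicontinuous.

As in the proof of Lemma 3(b), the law of $S$ has little mass near 0. Hence only $o_P(n^2)$ pairs are excluded from Theorem 1. For these pairs, use the triangle inequality through an index $m$ with $|\hat\psi_m|\ge1/C$. With probability tending to one, all pairs then satisfy
$$\|\hat\beta_{(i)}-\hat\beta_{(j)}\|\le3D_*,\qquad r\,\|\hat\psi_{(i)}-\hat\psi_{(j)}\|/\|\hat\psi\|\le3D_*.\tag{18}$$

**Proof of Theorem 2.** We have
$$\sum_i\|\hat\beta_{(i)}-\bar\beta\|^2=\frac1{2n}\sum_{i,j}\|\hat\beta_{(i)}-\hat\beta_{(j)}\|^2,$$
and likewise for the scores. By (3) and (17), the double sum is of order $n^2D_*^2$. By (18), the excluded pairs are negligible. Equation (4) gives the second formula. The first follows from (3), (17) and the approximation of the empirical law of the scores by that of $S$. ∎

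**Proof of the Corollary.** (a) Lemma 1(a) gives $D_*\le Cn^{-1/3}$.

(b) In (6), substitute $z_1=x+c\rho'(x)$, so that $dP(z_1)=dx$. After division by $h^2$, the integral over $z_2$ is an average of symmetric difference quotients of $Q$ at $z_1$. It lies in $[0,1]$. Wherever $\rho'$ is differentiable, it tends to $c\rho''(x)/(1+c\rho''(x))$, uniformly for $c\in[1/C,C]$. Dominated convergence gives, uniformly in $r$ and $c$,
$$\frac{\mathcal H(h)}{h^2}\to\int f(x+c\rho'(x))\,\frac{c\rho''(x)}{1+c\rho''(x)}\,dx=\mathbb E[P'Q'].$$
If $\rho''=0$ almost everywhere, then $nD_*^2\to\infty$. Otherwise the limit is bounded below, and $nD(x)^2\sim c^2x/\mathbb E[P'Q']$. Theorem 2 and (1) conclude.

(c) Here $Q'=c/(c+k)$ on $|z|<c+k$, and $Q'=0$ elsewhere. By (1), the points $z_1$ inside this interval contribute $(1+o(1))\,\kappa k h^2/(c+k)$ to (6). The points outside contribute
$$(1+o(1))\,\frac c{c+k}\,\big(f(c+k)+f(-c-k)\big)\,\frac{h^3\,\mathbb E|Z_2|^3}6 .$$
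This term matters only when $k\to0$, and $\mathbb E|Z_2|^3=4/\sqrt{2\pi}$. That proves (5). At $h=D(x)$ with $x>0$ fixed, the cubic term is negligible beside the quadratic one exactly when $kn^{1/3}\to\infty$. The remaining claims follow from Theorem 2.

(d) Here $P'$ is almost everywhere the indicator of two half-lines and of translates of the gaps of the two Cantor sets. The number of gaps longer than $h$ is of order $h^{-\delta}$. The other gaps have total length of order $h^{1-\delta}$.

A gap of length $L$ contributes at most $Ch^2\min(L,h)$ to (6), and the half-lines contribute $O(h^3)$. A gap with $L>h$ contributes at least $h^3/C$, because $F_\delta$ increases by at least $y/C$ over a distance $y\le h$ beyond its endpoint. Thus $\mathcal H(h)\asymp h^{3-\delta}$, and $\Gamma_n\asymp nD_*^2\asymp n^{1-2/(3-\delta)}$. ∎

**Proof of Theorem 3.** Put $d_l=\hat\beta_{(2l)}-\hat\beta_{(2l-1)}$ and $M=\sum_ld_ld_l^\top$. Only $o_P(n)$ of these pairs are excluded from Theorem 1. By Theorem 1, (17) and (18),
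$$\operatorname{tr}M=(1+o_P(1))\,\frac{r^2}{\|\hat\psi\|^2}\sum_l\|\hat\psi_{(2l)}-\hat\psi_{(2l-1)}\|^2\asymp nD_*^2.$$

Because of the sorting, $\sum_l(\hat\psi_{2l}^2-\hat\psi_{2l-1}^2)\le1$. So at most $\sqrt n$ of these differences exceed $n^{-1/2}$. For $l\ne l'$, the inner product $2d_l^\top d_{l'}$ is a sum of four squared distances between the two pairs, two with each sign. By (3) and (17), for all but $o_P(n^2)$ choices of $(l,l')$, all four equal
$$D(\hat\psi_{2l}^2+\hat\psi_{2l'}^2)^2+o_P(D_*^2),$$
uniformly. The other inner products are $O(D_*^2)$ by (18). Hence $\operatorname{tr}M^2=o_P((\operatorname{tr}M)^2)$.

Rotating all the $X_i$ rotates every coefficient vector and leaves the scores unchanged. So we may replace $v$ by a uniform unit vector $w$ independent of the data. Given the data, $p\,w^\top Mw$ has mean $\operatorname{tr}M$ and variance at most $2\operatorname{tr}M^2$. This gives $\hat\sigma_v^2/\sigma_v^2\to1$ in probability. Since $\sqrt p\,w^\top\hat\beta/r\Rightarrow\mathcal N(0,1)$, Slutsky's lemma completes the proof. ∎
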